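\documentclass[11pt]{article}
\usepackage[reqno]{amsmath}
\usepackage{amssymb,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{rem}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\Ob}{\mathcal O}

\begin{document}

\title{\bf A maximum principle proof of local boundary observability for nonautonomous 1-D quasilinear wave equations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We derive the local boundary observability theorems of Guo and Wang for $u_{tt}-c^2u_{xx}=f$ from one elementary linear estimate, under their conditions on the observation time and on the boundary. For $c,f\in C^1$ and small data, the observations determine the initial state. The linear $C^2$ observability inequality follows if also $|f_t|\le C|(u,u_x,u_t)|$, for instance if $f\in C^2$. For $f$ merely $C^1$, we show that this inequality can fail, and we prove it with an additional term.
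\end{abstract}

{\bf Mathematics Subject Classification:}\quad 35L70, 93B07, 35B50

\section{Introduction}

On the rectangle $R=[t_0,t_0+T]\times[0,L]$, consider the equation
\begin{equation}\label{eq}
u_{tt}-c^2(t,x,u,u_x,u_t)\,u_{xx}=f(t,x,u,u_x,u_t),
\end{equation}
under the standing assumptions
\begin{equation}\label{hyp}
c,f\in C^1,\qquad c>0,\qquad f(t,x,0,0,0)\equiv0.
\end{equation}
At each end, one of four conditions is imposed:
\begin{align}
x=0:&\quad u=h,\quad u_x=h,\quad u_x-\alpha u=h\quad\text{or}\quad u_x-\beta u_t=h,\label{bc0}\\
x=L:&\quad u=\bar h,\quad u_x=\bar h,\quad u_x+\bar\alpha u=\bar h\quad\text{or}\quad u_x+\bar\beta u_t=\bar h.\label{bcL}
\end{align}
Here $h(t),\bar h(t)$ are known and $\alpha,\beta,\bar\alpha,\bar\beta$ are positive constants. The initial state is
\begin{equation}\label{ic}
t=t_0:\quad (u,u_t)=(\varphi,\psi)\in C^2[0,L]\times C^1[0,L].
\end{equation}
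The observed value at $x=0$ is $k(t)=u_x(t,0)$ for the Dirichlet condition and $k(t)=u(t,0)$ for the other three. The value $\bar k(t)$ at $x=L$ is defined likewise. The local \emph{observability problem} asks whether, for small initial and boundary data, the observed values determine $(\varphi,\psi)$ and, together with $(h,\bar h)$, bound its norm.

Li \cite{Li06} solved the autonomous problem. Guo and Wang \cite[Theorems 4.1 and 4.2]{GW} treated \eqref{eq}. They require $\int_{t_0}^{t_0+T}\min_xc(t,x,0,0,0)\,dt$ to exceed $L$ when both ends are observed. When one end is observed, it must exceed $2L$, and the other end must never be perfectly absorbing. The proofs known to us, including those for first order systems \cite{GW08,Li08,LRW}, follow Li's constructive method. One solves nonlinear Cauchy problems in the $x$-direction, compares their maximum determinate domains, and then solves a nonlinear mixed problem backward in time. The estimates come from the theory of semiglobal solutions of first order systems \cite{LiJin,Wang}.

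The proof below needs neither that theory nor the auxiliary nonlinear problems. It rests on a $C^1$ estimate for a linear differential inequality, obtained by looking at the point where a weighted function is largest. Applied to a difference of two solutions, the estimate gives uniqueness. Applied to $u$ and to its difference quotients in $t$, it gives both the smallness of the solution and the observability inequality. The only result quoted is the classical short-time existence theorem, and it serves only to show that the solution being observed exists.

The ingredients have precedents. Estimating first sidewise and then backward is Li's geometry. For sidewise energy estimates, see \cite{Zuazua,FZ}. The maximum argument on a triangle goes back to Haar \cite{Haar}. Opposite exponential weights for the two characteristic families appear in the $C^1$ Lyapunov functions of \cite{CB,BCH}, where they are handled through $L^p$ norms with $p\to\infty$. The use of difference quotients is standard. Our contribution is to combine these devices in a single lemma that carries the whole proof.

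One point of the statement needs correction. The coefficients are called suitably smooth in the introduction of \cite{GW}, but the theorems there assume only \eqref{hyp}, and \emph{under \eqref{hyp} alone the linear observability inequality is false}. Put
\begin{equation}\label{omega}
\omega(\sigma)=\max\{|f_t(t,x,V)|:\ (t,x)\in R,\ V\in\mathbb R^3,\ |V|\le\min(\sigma,1)\}.
\end{equation}
This function is nondecreasing, and $\omega(\sigma)\to0$ as $\sigma\to0$ because $f_t(t,x,0)=0$. Under \eqref{hyp} we prove the uniqueness statement of \cite{GW}, and the inequality with an extra term involving $\omega$. The inequality of \cite{GW} follows as soon as
\begin{equation}\label{lip}
\omega(\sigma)\le C\sigma\qquad(\sigma\ge0).
\end{equation}
This holds if $f\in C^2$, if $f_t$ is locally Lipschitz in $V$, or if $f$ does not depend on $t$. Nothing more is asked of $c$. A similar Lipschitz condition is imposed on time-dependent boundary terms in \cite[Theorem 2.1]{LRW}.

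Section 2 gives the counterexample. Section 3 contains the linear estimate and its consequences for \eqref{eq}. The main results, Theorems \ref{two} and \ref{one}, follow in Section 4, and Section 5 collects some remarks.

We set $(l,d)=(2,1)$ for the Dirichlet condition at $x=0$ and $(l,d)=(1,2)$ otherwise, and define $(\bar l,\bar d)$ likewise at $x=L$. Norms of functions of $t$ are taken on $[t_0,t_0+T]$. The size of the data is
\[
E=\|(\varphi,\psi)\|_{C^2\times C^1}+\|(h,\bar h)\|_{C^l\times C^{\bar l}}.
\]
The data are \emph{compatible} if the conditions of $C^2$ compatibility hold at $(t_0,0)$ and $(t_0,L)$. We write $R(t_1)=[t_0,t_1]\times[0,L]$ for $t_1\le t_0+T$. For functions $u,z$ on such a rectangle, $U=(u,u_x,u_t)$, $Z=(z,z_x,z_t)$, and
\[
\|u\|_{C^1}=\max|U|,\qquad \|u\|_{C^2}=\max\big(|U|+|U_t|+|u_{xx}|\big).
\]
The constant $C$ may change from line to line. It does not depend on the solution, the data or $t_1$.

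\section{Failure of the linear inequality for a $C^1$ source term}

Take $c\equiv1$, any $T>0$, and any of the boundary conditions. Choose $\chi\in C_c^\infty(0,L)$ with $0\le\chi\le1$ and $\chi=1$ on some interval. Choose $\eta\in C_c^\infty(\frac12,2)$ with $\eta=1$ on $[\frac34,\frac54]$. For $n\ge1$ let $\delta_n=4^{-n}$ and
\begin{align*}
w_n&=\delta_n^{5/2}\chi(x)\cos\frac{x-t}{\delta_n},\\
F_n&=(\partial_t^2-\partial_x^2)w_n
=2\delta_n^{3/2}\chi'\sin\frac{x-t}{\delta_n}-\delta_n^{5/2}\chi''\cos\frac{x-t}{\delta_n}.
\end{align*}
Define
\[
f(t,x,u)=\sum_{n\ge1}\eta(u/\delta_n)\,F_n(t,x).
\]
The $n$th term has $C^1$ norm $O(\delta_n^{1/2})$ and vanishes at $u=0$, so \eqref{hyp} holds. The terms have disjoint supports in $u$, and $|w_n|\le\delta_n/8$. Hence $u_n=\delta_n+w_n$ satisfies $f(t,x,u_n)=F_n$ and is a smooth solution of \eqref{eq}. Its data are compatible, and $E=O(\delta_n^{1/2})\to0$.

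Near both ends $u_n\equiv\delta_n$, so $h,\bar h,k,\bar k$ are constants of size $O(\delta_n)$. On the other hand,
\[
\max_x|\partial_x^2u_n(t_0,x)|\ge\delta_n^{1/2}\qquad\text{for large }n.
\]
Thus $\|\varphi\|_{C^2}$ is not bounded by a constant times the norms of $h,\bar h,k,\bar k$. In this example $\omega(\sigma)\le C\sigma^{1/2}$, so the bound \eqref{obs} below is attained up to a constant.

\section{A priori estimates for $C^2$ solutions}

Conditions \eqref{bc0}--\eqref{bcL} imply
\begin{equation}\label{B}
x=0:\ \ Bu:=pu_x-qu_t-ru=H,\qquad
x=L:\ \ \bar Bu:=\bar pu_x+\bar qu_t+\bar ru=\bar H,
\end{equation}
where, in the four respective cases,
\[
(p,q,r;H)=(0,1,0;-h'),\quad(1,0,0;h),\quad(1,0,\alpha;h),\quad(1,\beta,0;h).
\]
The barred quantities are analogous, with $\bar H=\bar h'$ in the Dirichlet case.

\begin{lem}[Linear estimate]\label{lin}
Let $t_0<t_1\le t_0+T$, and let $M\ge1$ and $g\ge0$ be constants. On $R(t_1)$, let $a\in C^1$ satisfy $a\ge1/M$ and $\|a\|_{C^1}\le M$, and let $z\in C^2$ satisfy
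\begin{equation}\label{ineq}
|z_{tt}-a^2z_{xx}|\le M|Z|+g,\qquad |Bz|\le g\ \text{ at }x=0,\qquad|\bar Bz|\le g\ \text{ at }x=L.
\end{equation}
Put $I=\int_{t_0}^{t_1}\min_xa(t,x)\,dt$. Suppose that $|Z|\le g$ on $\Sigma\subset R(t_1)$, where either
\begin{itemize}
\item[\rm(i)] $\Sigma=\{t=t_0\}$; or
\item[\rm(ii)] $\Sigma=\{x=0\}\cup\{x=L\}$ and $I>L$; or
\item[\rm(iii)] $\Sigma=\{x=0\}$, $I>2L$, and $|\bar p-a\bar q|\ge1/M$ at $x=L$.
\end{itemize}
Then $|Z|\le Cg$ on $R(t_1)$, with $C$ depending only on $M,L,T$ and the coefficients of $B,\bar B$.
\end{lem}

\begin{proof}
We may assume $g>0$, since the case $g=0$ follows by letting $g\downarrow0$. Set
\[
X_\pm=\partial_t\pm a\partial_x,\qquad P_\pm=g^2+z^2+(X_\mp z)^2>0,\qquad P=\max(P_+,P_-).
\]
Then $P$ is comparable to $g^2+|Z|^2$, and we must show that $P\le Cg^2$. For a constant $K\ge1$ with the same dependence as $C$, we have
\begin{gather}
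|X_\pm P_\pm|\le KP\quad\text{on }R(t_1),\label{P1}\\
P_+\le KP_-\ \text{ at }x=0,\qquad P_-\le KP_+\ \text{ at }x=L,\label{P2}
\end{gather}
and, in cases (ii) and (iii), also
\begin{equation}\label{P3}
P_-\le KP_+\ \text{ at }x=0,\qquad P_+\le KP_-\ \text{ at }x=L.
\end{equation}
Indeed, \eqref{P1} follows from \eqref{ineq} and $X_\pm X_\mp z=z_{tt}-a^2z_{xx}\mp(X_\pm a)z_x$. Next,
\begin{equation}\label{id}
\begin{aligned}
2a(Bz+rz)&=(p-aq)X_+z-(p+aq)X_-z,\\
2a(\bar Bz-\bar rz)&=(\bar p+a\bar q)X_+z-(\bar p-a\bar q)X_-z.
\end{aligned}
\end{equation}
Since $p+aq$ and $\bar p+a\bar q$ are at least $1/M$, we can solve the first identity for $X_-z$ and the second for $X_+z$. This gives \eqref{P2}. On a side contained in $\Sigma$, \eqref{P3} holds because $g^2\le P_\pm\le Cg^2$ there. At $x=L$ in case (iii), it follows by solving the second identity for $X_-z$.

\emph{Step 1: the $t$-direction.} We claim that, for any $t_*\in[t_0,t_1]$,
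\begin{equation}\label{time}
\max_{t\ge t_*}P\le C\max_{t=t_*}P.
\end{equation}
Define $\kappa>0$ by $e^{\kappa L}=2K$, let $\lambda=\kappa M+2K^2+1$, and consider
\[
W_\pm=e^{-\lambda(t-t_*)\pm\kappa(x-L/2)}P_\pm\qquad\text{on }[t_*,t_1]\times[0,L].
\]
Suppose that the largest value of these two functions is taken by $W_+$ at a point with $t>t_*$. There $W_-\le W_+$, that is, $P_-\le e^{\kappa(2x-L)}P_+$. This gives $P\le2KP_+$, and by \eqref{P2} it excludes $x=0$. So $-X_+$ points into the rectangle, and maximality gives $X_+W_+\ge0$. But by \eqref{P1},
\[
X_+\log W_+\le-\lambda+\kappa M+2K^2<0,
\]
a contradiction. The case of $W_-$ is symmetric under $x\mapsto L-x$. The largest value is therefore taken at $t=t_*$, which proves \eqref{time}. Taking $t_*=t_0$ settles case (i).

Reversing time exchanges $P_+$ and $P_-$, preserves \eqref{P1}, and turns \eqref{P3} into \eqref{P2}. So in cases (ii) and (iii), \eqref{time} also holds with $t\le t_*$ on the left. It remains to find one line $t=t_*$ on which $P\le Cg^2$.

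\emph{Step 2: the $x$-direction.} Let $b=L/2$ in case (ii) and $b=L$ in case (iii). Put
\[
\tau(t)=-b+\frac{2b}{I}\int_{t_0}^t\min_xa(s,x)\,ds,\qquad
D=\{(t,x)\in R(t_1):\ x+|\tau(t)|\le b\}.
\]
Since $I>2b$, we have $0<\tau'<a$. The function $\tau$ increases from $-b$ to $b$; let $t_*$ be its zero.

Let $\mu=2KM$, and suppose that the largest value of the two functions $e^{-\mu x}P_\pm$ on $D$ is taken at a point with $x>0$. There $t_0<t<t_1$, and $P_\pm=P$ for the maximizing sign. The vector $\mp X_\pm=\mp\partial_t-a\partial_x$ points into $D$, because $\tau'<a$. Yet
\[
\mp X_\pm\big(e^{-\mu x}P_\pm\big)\ge e^{-\mu x}(\mu a-K)P>0,
\]
which contradicts maximality. So the largest value is taken at $x=0$, where $P\le Cg^2$. Hence $P\le Cg^2$ on $D$, and in particular on $\{t_*\}\times[0,b]$. This settles case (iii). In case (ii), the same argument from $x=L$ covers $\{t_*\}\times[L/2,L]$.
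\end{proof}

\begin{lem}[Nonlinear estimate]\label{non}
Let $u$ be a $C^2$ solution of \eqref{eq}, \eqref{bc0}, \eqref{bcL} on $R(t_1)$ with $\|u\|_{C^2}\le1$. Suppose that $\Sigma$ and $a=c(t,x,U)$ satisfy {\rm(i)}, {\rm(ii)} or {\rm(iii)}, the last with a constant $M$ fixed in advance. Then
\begin{equation}\label{est}
\|u\|_{C^2}\le C\big(N+\omega(CN)\big),\qquad
N=\max_\Sigma\big(|U|+|U_t|\big)+\|(h,\bar h)\|_{C^l\times C^{\bar l}}.
\end{equation}
Moreover, any $C^2$ solution $\tilde u$ of \eqref{eq}, \eqref{bc0}, \eqref{bcL} on $R(t_1)$ with $\tilde U=U$ on $\Sigma$ equals $u$.
\end{lem}

\begin{proof}
Put $F(t,x)=f(t,x,U(t,x))$. Both $a$ and $F$ are $C^1$. By \eqref{hyp} and $\|u\|_{C^2}\le1$, we have $a\ge1/C$, $\|a\|_{C^1}\le C$ and $|F|\le C|U|$. Lemma \ref{lin} with $z=u$ and $g=N$, followed by the equation $a^2u_{xx}=u_{tt}-F$, gives
\begin{equation}\label{first}
|U|\le CN,\qquad|u_{xx}|\le C\big(|U_t|+N\big).
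\end{equation}

It remains to bound $U_t$. For small $s>0$ write $\Delta_sv=(v(t+s,x)-v(t,x))/s$, and take $z=\Delta_su$. This is a $C^2$ function on $R(t_1-s)$. As $s\to0$ with $u$ fixed, we have, uniformly, $Z=U_t+o(1)$ and
\[
z_{tt}-a^2z_{xx}=\Delta_s(a^2)\,u_{xx}(t+s,x)+\Delta_sF=(a^2)_tu_{xx}+F_t+o(1).
\]
The chain rule and \eqref{first} give $|F_t|\le C|U_t|+\omega(CN)$. Using \eqref{first} again,
\[
|z_{tt}-a^2z_{xx}|\le C|Z|+CN+\omega(CN)+o(1).
\]
Since $B$ and $\bar B$ have constant coefficients, $|Bz|=|\Delta_sH|\le N$ at $x=0$ and $|\bar Bz|=|\Delta_s\bar H|\le N$ at $x=L$. Also $|Z|\le N+o(1)$ on $\Sigma\cap R(t_1-s)$. The strict inequality for $I$ in (ii) or (iii) persists on $[t_0,t_1-s]$ for small $s$. Lemma \ref{lin} therefore gives
\[
|Z|\le C\big(N+\omega(CN)\big)+o(1),
\]
with $C$ independent of $s$. Letting $s\to0$ and using \eqref{first}, we obtain \eqref{est}.

Finally, $z=\tilde u-u$ satisfies
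\begin{equation}\label{diff}
z_{tt}-a^2z_{xx}=\big(c^2(t,x,\tilde U)-c^2(t,x,U)\big)\tilde u_{xx}+f(t,x,\tilde U)-f(t,x,U).
\end{equation}
The right side is bounded by $M|Z|$, with $M$ depending on a bound for $\|\tilde u\|_{C^2}$. Lemma \ref{lin} with $g=0$ gives $z=0$.
\end{proof}

\begin{cor}[Small data]\label{small}
For every $\rho\in(0,1]$ there is $\varepsilon>0$ such that, if $E\le\varepsilon$, every $C^2$ solution of \eqref{eq}, \eqref{bc0}--\eqref{ic} on any $R(t_1)$ satisfies $\|u\|_{C^2}\le\rho$. If the data are also compatible, there is exactly one $C^2$ solution on $R$.
\end{cor}

\begin{proof}
Let $\varepsilon\le1$. By \eqref{eq}, $|U|+|U_t|+|u_{xx}|\le C\varepsilon$ at $t=t_0$. The function $m(t)=\|u\|_{C^2[R(t)]}$ is continuous. By Lemma \ref{non} in case (i), $m(t)\le1$ implies $m(t)\le C(\varepsilon+\omega(C\varepsilon))$. For small $\varepsilon$, both this bound and $m(t_0)$ are less than $\rho$, so $m$ never reaches $\rho$. Uniqueness is contained in Lemma \ref{non}.

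For existence we use the classical local theorem of Li and Yu \cite[Chapter 4]{LiYu}:

\begin{quote}
Consider $V_t+A(t,x,V)V_x=G(t,x,V)$ for $(t,x)\in R$ and $V$ in an open set $\Omega$. Let $A$ have real eigenvalues $\lambda_i$, each positive, negative or identically zero, and a basis of left eigenvectors $l_i$, with $\lambda_i,l_i,G\in C^1$. Suppose that the boundary conditions give each incoming component $l_iV$ ($\lambda_i>0$ at $x=0$, $\lambda_i<0$ at $x=L$) as a $C^1$ function of $t$ and the non-incoming components. Then $C^1$ initial data with values in $\Omega$ that satisfy the conditions of $C^1$ compatibility give a $C^1$ solution for a short time. It can be continued as long as it stays in a compact subset of $\Omega$ and is bounded in $C^1$.
\end{quote}

As in \cite{GW}, take $V=(u,v,w)$ with $u_t=w$, $v_t=w_x$, $w_t=c^2v_x+f$ and initial value $(\varphi,\varphi',\psi)$. The eigenvalues are $0,\pm c$, and the corresponding components $u,\ w\mp cv$ are coordinates near $V=0$. By \eqref{id} and the implicit function theorem, \eqref{B} has the required form in a fixed neighbourhood $\Omega$ of $0$ when $H,\bar H$ are small. Compatible data satisfy the conditions of $C^1$ compatibility for this system.

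For a $C^1$ solution $V$ we have $u_x=\varphi'+\int_{t_0}^tw_x\,dt=v$. So $u$ is a $C^2$ solution of \eqref{eq}, \eqref{bc0}--\eqref{ic}, a Dirichlet condition being recovered by integration in $t$. We may assume that $\{|V|\le\rho\}\subset\Omega$. The bound already proved then continues the solution to all of $R$.
\end{proof}

\section{Local exact boundary observability}

\begin{thm}[Observation at both ends]\label{two}
Assume \eqref{hyp} and
\begin{equation}\label{T2}
\int_{t_0}^{t_0+T}\min_{0\le x\le L}c(t,x,0,0,0)\,dt>L.
\end{equation}
There are $\varepsilon,C>0$ such that, for compatible data with $E\le\varepsilon$, problem \eqref{eq}, \eqref{bc0}--\eqref{ic} has a unique $C^2$ solution on $R$, and $(\varphi,\psi)$ is uniquely determined by $k,\bar k,h,\bar h$. With
\[
\Ob=\|(k,\bar k)\|_{C^d\times C^{\bar d}}+\|(h,\bar h)\|_{C^l\times C^{\bar l}},
\]
we have
\begin{equation}\label{obs}
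\|(\varphi,\psi)\|_{C^2\times C^1}\le C\big(\Ob+\omega(C\Ob)\big).
\end{equation}
In particular, if \eqref{lip} holds, for instance if $f\in C^2$, then
\begin{equation}\label{obslin}
\|(\varphi,\psi)\|_{C^2\times C^1}\le C\,\Ob.
\end{equation}
\end{thm}

\begin{thm}[Observation at one end]\label{one}
Assume \eqref{hyp} and
\begin{equation}\label{T1}
\int_{t_0}^{t_0+T}\min_{0\le x\le L}c(t,x,0,0,0)\,dt>2L.
\end{equation}
If the condition at $x=L$ is $u_x+\bar\beta u_t=\bar h$, assume also that
\begin{equation}\label{refl}
\bar\beta\,c(t,L,0,0,0)\ne1\qquad(t_0\le t\le t_0+T).
\end{equation}
There are $\varepsilon,C>0$ such that, for compatible data with $E\le\varepsilon$, the problem has a unique $C^2$ solution on $R$, and $(\varphi,\psi)$ is uniquely determined by $k,h,\bar h$. Estimate \eqref{obs}, and under \eqref{lip} also \eqref{obslin}, holds with
\[
\Ob=\|k\|_{C^d}+\|(h,\bar h)\|_{C^l\times C^{\bar l}}.
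\]
\end{thm}

\begin{proof}[Proof of Theorems \ref{two} and \ref{one}]
Let $\Sigma$ be the union of the observed sides. By uniform continuity, choose $\rho\in(0,1]$ such that \eqref{T2}, respectively \eqref{T1}, still holds with the integrand $\min_{x,\,|V|\le\rho}c(t,x,V)$. For Theorem \ref{one}, require also that $|\bar p-\bar q\,c(t,L,V)|$ have a positive lower bound for $|V|\le\rho$. This is possible by \eqref{refl}, since the quantity equals $c$, $1$ or $|1-\bar\beta c|$.

Take $\varepsilon$ from Corollary \ref{small}. The solution exists on $R$, is unique, and has $\|u\|_{C^2}\le\rho$. So Lemma \ref{non} applies, in case (ii) or (iii) respectively.

For the four conditions in \eqref{bc0}, the trace of $(u,u_x)$ at $x=0$ is
\[
(h,k),\qquad(k,h),\qquad(k,\alpha k+h),\qquad(k,\beta k'+h),
\]
and similarly at $x=L$. Differentiating in $t$, we see that the boundary functions and the observed values determine $U$ and $U_t$ on $\Sigma$, and that $N\le C\Ob$. By the last assertion of Lemma \ref{non}, they determine $u$, and hence $(\varphi,\psi)$. Estimate \eqref{est} at $t=t_0$ gives \eqref{obs}, and \eqref{lip} turns it into \eqref{obslin}.
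\end{proof}

\section{Remarks}

\begin{rem}
The competing solution $\tilde u$ in Lemma \ref{non} need not be small. Thus, in Theorems \ref{two} and \ref{one}, the observations distinguish a small solution from every other $C^2$ solution on $R$ with the same boundary functions.
\end{rem}

\begin{rem}
Condition \eqref{lip} matters only for second derivatives. Let $u,\tilde u$ be two solutions as in Theorem \ref{one}, with the same boundary functions and with observed values $k,\tilde k$. Lemma \ref{lin}, applied to \eqref{diff} with $g=\max_\Sigma|\tilde U-U|$, gives the Lipschitz stability estimate
\[
\|\tilde u-u\|_{C^1[R]}\le C\|\tilde k-k\|_{C^{d-1}}
\]
without \eqref{lip}. The same holds in Theorem \ref{two}, with both observed values on the right.
\end{rem}

\begin{rem}
The reflection $x\mapsto L-x$ gives Theorem \ref{one} for observation at $x=L$. Condition \eqref{refl} is then replaced by $\beta\,c(t,0,0,0,0)\ne1$ when the condition at $x=0$ is $u_x-\beta u_t=h$.
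\end{rem}

\end{document}
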